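# Radius–Complexity Trade-Offs in Robust Stationarity Testing for Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust stationarity test certifies that a point is close to a stationary point, using an oracle for exact stationarity. For piecewise affine functions, the test of Tian and So (SODA 2025) succeeds within a separation radius $\delta_{\rm sep}$ of the stationary point. We study the cost of enlarging this radius to $12\kappa\,\delta_{\rm sep}$ for differences of convex sum–max formulas with $N$ affine leaves.

For every fixed $\kappa>0$ and formulas of any depth, $O(N^{\lfloor\kappa^2\rfloor})$ oracle calls per distance scale suffice. The exponent is unconditionally optimal among tests that, like theirs, see the solution set only through the oracle. In particular, any fixed enlargement by a factor below $12$ costs only a constant factor in calls, while the factor $12$ forces $\Omega(N)$ calls.

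We also prove lower bounds on running time for Clarke stationarity of an explicitly given function. They hold already for a maximum of affine functions, where exact testing is easy. No computable unbounded enlargement is possible in polynomial time unless $\mathsf{FPT}=\mathsf{W}[1]$. The exponent of the running time cannot be $o(\kappa^2)$ unless $k$-Clique can be solved with exponent $o(k)$.

**Keywords:** stationary points; piecewise affine functions; active-set identification; oracle complexity; parameterized complexity.

## 1 Introduction

A point $w$ is *$\varepsilon$-stationary* for a locally Lipschitz function $f$ if the Clarke subdifferential $\partial f(w)$ contains a vector of norm at most $\varepsilon$. For a piecewise affine (PA) function, such points usually lie on kinks, which an iterative method approaches without hitting. A stopping rule must therefore recognize that a stationary point is *nearby*.

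**Motivation.** Tian and So [13] gave the first such rule for general PA functions $f=h-g$, with $h$ and $g$ built from affine functions by sums and maxima. They define $\delta_{\rm sep}(y)$ as the smallest positive gap at $y$ between a maximum and one of its arguments, divided by $12R$. Here $R$ is a Lipschitz bound read from the formulas.

**Fact** ([13, Section 5]). *Given $w$, $\varepsilon$, $\delta$ and an oracle for $\varepsilon$-stationarity, a polynomial-time algorithm finds an $\varepsilon$-stationary point within distance $\delta$ of $w$ whenever some $\varepsilon$-stationary $w^*$ satisfies $\|w-w^*\|\le\min\{\delta,\delta_{\rm sep}(w^*)\}$.*

The radius $\delta_{\rm sep}$ governs how soon a convergent method is guaranteed to stop. The hardness results of [13] put no limit on it, because they concern the exact test, which the oracle performs. This leaves the following question.

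> *From how far away can an efficient test recognize a stationary point?*

### 1.1 Our Results

We write the enlarged radius as $12\kappa\,\delta_{\rm sep}$, so that [13] treats $\kappa=1/12$. Let $N$ be the number of affine leaves, and let $\Lambda$ be the number of distance scales, a logarithmic quantity defined in (2.2).

#### 1.1.1 Negative Results

The algorithm of [13] works for every local solution concept, since it learns about the solutions only from the oracle. Our first bound applies to all tests of this kind, whatever their running time.

**Theorem** (Informal; see Theorem 3.1). *Fix $\kappa\ge1$. A test of this kind with radius $12\kappa\,\delta_{\rm sep}$ needs $\Omega(N^{\lfloor\kappa^2\rfloor})$ oracle calls, even if randomized. For any fixed $\kappa>0$ with $\kappa^2\notin\mathbb N$, it needs $\Omega(\Lambda N^{\lfloor\kappa^2\rfloor})$ calls in the range $\Lambda=O(N)$.*

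Our second bound applies to arbitrary algorithms for Clarke stationarity.

**Theorem** (Informal; see Theorem 3.2). *Even for a maximum of affine functions:*

- *no computable nondecreasing $\kappa(N)\to\infty$ is achievable in polynomial time unless $\mathsf{FPT}=\mathsf W[1]$;*
- *the exponent of the running time cannot be $o(\kappa^2)$ unless that of $k$-Clique can be $o(k)$;*
- *achieving $\kappa=N^c$ is NP-hard for every fixed $c>0$.*

*For a difference of two such maxima, the same holds even if the test may return a stationary point at any distance.*

#### 1.1.2 Positive Results

**Theorem** (Informal; see Theorem 4.1). *For every fixed $\kappa>0$, radius $12\kappa\,\delta_{\rm sep}$ is achievable with $O(\Lambda N^{\lfloor\kappa^2\rfloor})$ oracle calls. The running time is $N^{\lfloor\kappa^2\rfloor}$ times a polynomial whose degree does not depend on $\kappa$.*

The optimal exponent for oracle calls is thus a step function of the radius.

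| Radius $K\delta_{\rm sep}$, with $K$ fixed | Optimal exponent of $N$ |
|---|---|
| $0<K<12$ (the case $K=1$ is [13]) | $0$ |
| $12\le K<12\sqrt2$ | $1$ |
| $12\sqrt k\le K<12\sqrt{k+1}$ | $k$ |

The upper bound holds for a margin $\mu\ge12\delta_{\rm sep}$ that normalizes each maximum separately. For a signed sum of $m$ hinge functions with unit normals, $\mu$ exceeds $\delta_{\rm sep}$ by a factor of at least $6m$ (Section 5).

### 1.2 Our Techniques

**Lower bounds.** A ball of radius $\sqrt k$ contains $\binom nk$ vertices of the unit cube in $\mathbb R^n$. We construct functions for which these vertices have different subdifferentials and constant separation. For the bounds on running time, the vertices encode candidate cliques.

**Upper bound.** Beyond a small radius, $w$ no longer determines which pieces are active at $w^*$, so we compute a list of candidates. A wrong prediction of the active pieces reveals a direction that leads closer to $w^*$, as a mistake does in the perceptron algorithm. Enumerating such corrections directly gives an exponent of about $16\kappa^2$. Two further ideas reduce it to $\lfloor\kappa^2\rfloor$.

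First, we use two step lengths. An ambiguous comparison is handled by a short step chosen from at most six options. We branch over the whole formula only for a comparison that is almost maximally wrong.

Second, comparing two pieces involves a difference of gradients, whose norm can be $2R$. We merge all maxima with Lipschitz bound above $R/2$ into one maximum per formula. There, short steps track the leading piece, so a long step needs only a single gradient.

### 1.3 Related Work and Organization

**Stationarity testing.** Robust testing was raised by Yun, Sra and Jadbabaie [16]. Tian and So treated it for two-layer networks [12] and then for PA functions [13]. From [13] we take the problem, the search over scales, and rounding by projection onto a polyhedron of points with prescribed active pieces. Related ideas appear in finite termination for linear programming [14] and active-set identification [7].

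Ye [15] proved W[1]-hardness of *exact* testing, parameterized by dimension. Exact testing takes polynomial time on our hard instances. We know of no earlier upper or lower bound on the cost of enlarging the radius in [13].

**Learning with a margin.** Our potential argument is the one behind the perceptron bound [9]. Enumerating the possible mistakes of an online learner is a known way to construct covers and sets of experts [17, 1]. Exponents roughly quadratic in the inverse margin also occur in proper learning of halfspaces [2, 6]. In particular, Diakonikolas, Kane and Manurangsi [6] encode $k$-cliques by indicator vectors with margin $\Theta(1/\sqrt k)$, as we do. Our normal form is a weighted version of the heavy-path idea [11].

**Organization.** Section 2 sets up the problem. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 gives an application, and Section 6 lists what remains open.

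## 2 Preliminaries

Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ is the indicator vector of $S$. The notation $O_\kappa$ hides factors that depend only on $\kappa$. The bit length of the input is $L$.

We use three standard facts [3, 10].

- The subdifferential of a maximum of affine functions is the convex hull of the active gradients.
- For convex $h,g$, we have $\partial(h-g)(y)\subseteq\partial h(y)-\partial g(y)$. A point where the right side contains $0$ is called *DC-critical*.
- A PA function satisfies $f(y+u)=f(y)+f'(y;u)$ for all small $u$.

Projection onto a rational polyhedron can be computed exactly in polynomial time [8].

### 2.1 Formulas and Margins

A *formula* is a rooted tree whose leaves are rational affine functions on $\mathbb R^d$ and whose other nodes are sum gates or max gates. This includes the multi-composite functions of [13], at any depth. We identify each node with the convex function it computes. The formulas $h$ and $g$ have $N$ leaves in total.

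For a leaf $v$, let $R_v$ be the norm of its gradient. For a sum gate or max gate $v$, let $R_v$ be the sum or maximum, respectively, of $R_c$ over its children $c$. Then $v$ is $R_v$-Lipschitz. Put $R=\max\{R_h,R_g\}$ and assume $R>0$.

We contract gates with one child and replace gates with $R_v=0$ by constant leaves. This does not decrease $\delta_{\rm sep}$, and it leaves fewer than $2N$ nodes.

For a max gate $p$ with child $c$, the *slack* of the pair $(p,c)$ at $y$ is $p(y)-c(y)\ge0$. The child is *active* if its slack is zero.

**Definition 2.1** (Margin). Let $\omega_p=\min\{R,2R_p\}$. With minima taken over pairs of positive slack, and $\min\emptyset=\infty$, set

$$
\delta_{\rm sep}(y)=\min_{(p,c)}\frac{p(y)-c(y)}{12R},\qquad
\mu(y)=\min_{(p,c)}\frac{p(y)-c(y)}{\omega_p}. \tag{2.1}
$$

The first quantity is the separation of [13]. Clearly $\mu\ge12\delta_{\rm sep}$.

### 2.2 Problem Setup

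Call $y$ and $z$ *equivalent* if $h'(y;\cdot)=h'(z;\cdot)$ and $g'(y;\cdot)=g'(z;\cdot)$. The directional derivative of a max gate is the maximum of those of its active children. Hence points with the same active children at every max gate are equivalent.

A set $\mathcal S\subseteq\mathbb R^d$ is *local* if it is a union of equivalence classes. Examples are the $\varepsilon$-stationary points, the local minimizers and the DC-critical points of $h-g$.

**Problem 2.2** ($\mathsf{RST}(\kappa)$). The input consists of $h$, $g$, a point $w\in\mathbb Q^d$, a rational $\delta>0$, and a membership oracle for a local set $\mathcal S$. Call $w^*\in\mathbb R^d$ a *target* if

$$\|w^*-w\|\le\min\{\delta,\ \kappa\,\mu(w^*)\}.$$

Give one of the following answers.

- **(True)** Return a point of $\mathcal S$ within distance $\delta$ of $w$.
- **(False)** Assert that $\mathcal S$ contains no target.

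The number of scales is measured by

$$\Lambda=1+\log_2\bigl(1+\delta/\mu(w)\bigr), \tag{2.2}$$

which is bounded by a polynomial in $L$.

## 3 Computational Complexity

Both theorems in this section remain true for the easier problem in which $\mu$ is replaced by $12\delta_{\rm sep}$. Every target that we construct satisfies this stronger requirement.

### 3.1 Oracle Calls

**Theorem 3.1** (Oracle lower bound). *Fix $\kappa>0$, let $k=\lfloor\kappa^2\rfloor$, and let $n\ge\max\{k,1\}$. Consider any algorithm that solves $\mathsf{RST}(\kappa)$ with probability at least $2/3$.*

*(a) There is an input with $N=2n+2$, $g=0$ and $\Lambda=O_\kappa(1)$ on which it needs at least $\frac23\binom nk-1$ oracle calls in the worst case. This holds even if $\mathcal S$ is promised to be the set of stationary points of $x\mapsto h(x)-v^\top x$ for a vector $v$ known only to the oracle.*

*(b) Suppose $\kappa^2\notin\mathbb N$. For every $s\ge1$, there is an input with $N=n+s+2$, $g=0$ and $\Lambda=\Theta_\kappa(s)$ on which it needs at least $\frac23 s\binom nk-1$ calls in the worst case.*

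*In both parts, $h$ is a maximum of affine functions.*

### 3.2 Running Time

An algorithm designed for one solution concept could bypass the oracle. The next theorem covers such algorithms.

**Theorem 3.2** (Hardness). *Let $\mathcal S$ be the set of Clarke $\varepsilon$-stationary points of $h-g$, with rational $\varepsilon\ge0$ part of the input. Restrict $\mathsf{RST}$ to either of the following classes.*

- *(I) $h$ is a maximum of affine functions and $g=0$.*
- *(II) $h$ and $g$ are maxima of affine functions and $\varepsilon=0$. Here the answer (True) may return any DC-critical point in $\mathbb R^d$.*

*For each class, the following hold.*

*(a) If $\mathsf{RST}(\kappa(N))$ is solvable in polynomial time for some computable, nondecreasing, unbounded $\kappa:\mathbb N\to\mathbb N$, then $\mathsf{FPT}=\mathsf W[1]$.*

*(b) If $\mathsf{RST}(\kappa)$, with the integer $\kappa$ in the input, is solvable in time $\rho(\kappa)L^{o(\kappa^2)}$ for a computable $\rho$, then $k$-Clique on $n$ vertices is solvable in time $\rho'(k)n^{o(k)}$ for a computable $\rho'$.*

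*(c) $\mathsf{RST}(N^c)$ is NP-hard for every fixed $c>0$.*

On both classes, exact stationarity can be tested in polynomial time [15, Remark 2.6], so the oracle does not help. The assumption that the conclusion of (b) fails is the parameterized $k$-Clique hypothesis [15, Hypothesis 2.1]. We do not use the Exponential Time Hypothesis; see [15, Section 2.2] for the current status of the two assumptions.

### 3.3 Proof of Theorem 3.1

Suppose that $\mathcal S_1,\dots,\mathcal S_M$ are pairwise disjoint local sets, each containing a target. With the oracle for $\mathcal S_i$, a correct algorithm must return a point of $\mathcal S_i$.

Fix the random bits of an algorithm that makes at most $q$ calls, and run it with every answer equal to "no". Its queries and its output meet at most $q+1$ of the sets. For every other $i$, this is the actual run, and it fails. The success probability for a uniformly random $i$ is therefore at most $(q+1)/M$, so $q\ge\frac23M-1$. It remains to construct the sets.

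**(a)** Let $w=0$, $\delta=\lceil\kappa\rceil$, and

$$h(x)=\max\{0,\ x_1-1,\dots,x_n-1,\ -x_1,\dots,-x_n\}.$$

Here $R=1$, and every positive slack at a point of $\{0,1\}^n$ equals $1$. Thus $\mu=12\delta_{\rm sep}=1$ at these points, and $\mathbf 1_S$ is a target whenever $|S|=k$.

The set $\partial h(\mathbf 1_S)$ is the $n$-dimensional simplex with vertices $0$, $e_i$ for $i\in S$, and $-e_i$ for $i\notin S$. Its barycenter $v_S$ is an interior point. Hence $\mathbf 1_S$ is the only stationary point of the convex function $h(x)-v_S^\top x$. The local sets $\{x:v_S\in\partial h(x)\}$ are therefore $\binom nk$ distinct singletons.

**(b)** Choose an integer $B\ge2$ with $1/(B^2-1)\le\kappa^2-k$. Let $w=0$, $\delta=\lceil\kappa\rceil B^s$, and

$$h(x,y)=\max\{0,\ x_1,\dots,x_n,\ y_1-B,\dots,y_s-B^s\}.$$

Then $R=1$ and $\mu(0)=B$, so $\Lambda=\Theta_\kappa(s)$.

For $j\in[s]$ and $|S|=k$, consider the point with $x=-B^j\mathbf 1_S$, with $y_i=B^i$ for $i<j$, and with $y_i=0$ for $i\ge j$. At this point $\mu=12\delta_{\rm sep}=B^j$. Its squared norm is at most

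$$B^{2j}\Bigl(k+\frac1{B^2-1}\Bigr)\le\kappa^2B^{2j},$$

so it is a target. The subdifferentials of $h$ at these $s\binom nk$ points are distinct faces of a simplex. Their equivalence classes are the required sets. ∎

### 3.4 Proof of Theorem 3.2

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $2\le k\le n$. An *item* is an element $i=(u,v)$ of $I=[k]\times V$, and its *color* is $\chi(i)=u$. Two distinct items *conflict* unless their colors differ and their vertices are adjacent. Thus $G$ has a $k$-clique exactly when some conflict-free set of items uses all $k$ colors.

In both reductions, $w=0$.

**Lemma 3.3** (Convex instances). *In polynomial time one can construct a maximum $h$ of at least $n$ affine functions and rationals $\varepsilon,\delta>0$ such that, with $g=0$:*

*(i) if $G$ has a $k$-clique, some $\varepsilon$-stationary $w^*$ satisfies $\|w^*\|\le\min\{\delta,\ 12\sqrt{k+1/2}\,\delta_{\rm sep}(w^*)\}$;*

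*(ii) otherwise, no point of norm at most $\delta$ is $\varepsilon$-stationary.*

*Proof.* We first pass to a covering problem by a standard device (cf. [4, Chapter 13]). The ground set consists of the $k$ colors and all conflicting pairs $\{i,j\}$ with $\chi(i)\ne\chi(j)$. For an item $l$, the set $S_l$ contains the color $\chi(l)$ and every such pair with $l\notin\{i,j\}$ and $\chi(l)\in\{\chi(i),\chi(j)\}$.

A cover by at most $k$ sets must use one item of each color. Such a choice misses the pair $\{i,j\}$ exactly when it uses both $i$ and $j$. So a cover by at most $k$ sets exists if and only if $G$ has a $k$-clique.

Let $m$ be the size of the ground set. Add $(k-1)m$ dummy elements to it and to every $S_l$. Call the enlarged ground set $U$, and put $M=|U|=km$. Choose a rational $\delta>0$ with $k\le\delta^2\le k+\frac12$, and let $\tau=1/(9(k+1)^2)$. On $\mathbb R^I\times\mathbb R^U$, define

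$$h(x,y)=\max\Bigl\{\,1-\frac\tau M\sum_{t\in U}y_t,\ \ \max_{i\in I,\ t\in S_i}(x_i+\tau y_t)\Bigr\},$$

written as a single max gate.

A subgradient puts some weight $1-\lambda$ on the first piece. It spreads the weight $\lambda$ according to a probability distribution on active pairs $(i,t)$, with marginals $p\in\mathbb R^I$ and $q\in\mathbb R^U$. The subgradient equals

$$\Bigl(\lambda p,\ \ \tau\lambda\,(q-\mathbf 1/M)+\tau(2\lambda-1)\mathbf 1/M\Bigr).$$

Since $q-\mathbf 1/M$ is orthogonal to $\mathbf 1$, its squared norm is

$$a\lambda^2+b(2\lambda-1)^2,\qquad a=\|p\|^2+\tau^2\|q-\mathbf 1/M\|^2,\quad b=\tau^2/M .$$

The minimum over $\lambda$ is attained at $2b/(a+4b)\in[0,1]$ and equals $\psi(a)=ab/(a+4b)$. The function $\psi$ is strictly increasing and smaller than $b$. By bisection, choose a rational $\varepsilon>0$ with

$$\psi(1/k)\le\varepsilon^2<\psi(1/k+\tau^2/M^2).$$

(i) Let $Q$ be a set of $k$ items whose sets cover $U$, and let $w^*=(\mathbf 1_Q,0)$. The first piece and all pieces with $i\in Q$ are active, and all others have slack $1$. Since $R^2=1+\tau^2$ and $k\tau^2\le\frac12$, the bound on $\|w^*\|=\sqrt k$ follows.

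Assign each non-dummy element to an item of $Q$ that covers it. Then distribute the dummies so that each item of $Q$ receives exactly $m$ elements. The uniform distribution on the resulting $M$ pairs has $p=\mathbf 1_Q/k$ and $q=\mathbf 1/M$. Thus $a=1/k$, and $w^*$ is $\varepsilon$-stationary.

(ii) Let $\|(x,y)\|\le\delta$. An item $i$ with an active piece has $x_i\ge1-2\tau\delta>0$. As $\delta\le k+1$,

$$(k+1)(1-2\tau\delta)^2\ge k+1-\tfrac49>\delta^2 .$$

So at most $k$ items have active pieces, and their sets miss some $t\in U$. A subgradient with $\lambda>0$ therefore has $\|p\|^2\ge1/k$ and $q_t=0$. This gives $a\ge1/k+\tau^2/M^2$, so its norm exceeds $\varepsilon$. If $\lambda=0$, the squared norm is $b>\varepsilon^2$. ∎

**Lemma 3.4** (DC instances). *In polynomial time one can construct maxima $h,g$ of at least $n$ affine functions such that:*

*(i) if $G$ has a $k$-clique, some $w^*$ satisfies $0\in\partial(h-g)(w^*)$, $\|w^*\|=\sqrt k$ and $12\delta_{\rm sep}(w^*)\ge1/8$;*

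*(ii) otherwise, $\operatorname{dist}(0,\partial h-\partial g)\ge1/(2k)$ at every point.*

*Proof.* The variables are $x\in\mathbb R^I$, $y,z\in\mathbb R^k$ and $t\in\mathbb R$. Let $\bar y$ and $\bar z$ be the averages of the coordinates of $y$ and $z$, and put

$$\alpha_i=x_i+y_{\chi(i)}-\bar y,\qquad \beta_i=x_i+z_{\chi(i)}-\bar z .$$

With $l$ ranging over items and $\{i,j\}$ over conflicting pairs, define the single maxima

$$h=\max\Bigl\{\alpha_l,\ \frac{\alpha_i+\alpha_j}2+\frac14+t\Bigr\},\qquad
g=\max\Bigl\{\beta_l,\ \frac{\beta_i+\beta_j}2+\frac14-t\Bigr\}.$$

We call the two kinds of arguments *item pieces* and *conflict pieces*. All gradients have norm at most $2$, so $R\le2$.

(i) Let $Q$ be a conflict-free set with one item of each color, and let $w^*=(\mathbf 1_Q,0,0,0)$. The item pieces from $Q$ have value $1$, and all other pieces have value at most $3/4$. Hence $12\delta_{\rm sep}(w^*)\ge1/8$.

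Fix a color $u$ and increase $y_u$ and $z_u$ by a small positive amount. The item of color $u$ in $Q$ then gives the only active piece in both $h$ and $g$. The gradient of $h-g$ there is

$$(0,\ e_u-\mathbf 1/k,\ -e_u+\mathbf 1/k,\ 0).$$

These $k$ vectors belong to $\partial(h-g)(w^*)$, and their average is $0$.

(ii) At any point, take $\xi\in\partial h$ and $\zeta\in\partial g$, and let $\nu=\|\xi-\zeta\|$. Write both as convex combinations of active gradients. Let $\theta_h$ and $\theta_g$ be the total weights on conflict pieces. The $t$-coordinate of $\xi-\zeta$ is $\theta_h+\theta_g$, so both weights are at most $\nu$.

Suppose $t\ge0$. Two conflicting item pieces cannot both be active in $h$, because their conflict piece would then exceed $h$. As $G$ has no $k$-clique, the active item pieces of $h$ miss some color $u$. Each of them has $y_u$-derivative $-1/k$, and each conflict piece has $y_u$-derivative at most $1-1/k$. Since $g$ does not depend on $y$,

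$$-\nu\le(\xi-\zeta)_{y_u}\le\theta_h-1/k\le\nu-1/k .$$

Thus $\nu\ge1/(2k)$. If $t\le0$, apply the same argument to $g$, the variables $z$, and $\zeta-\xi$. ∎

*Proof of Theorem 3.2.* Let $\kappa\ge8\sqrt k$. Use Lemma 3.3 for class (I), and Lemma 3.4 with $\delta=k$ for class (II). If $G$ has a $k$-clique, then $\mathcal S$ contains a target and the answer must be (True). Otherwise (True) is impossible. In both classes, $N\ge n$ and $L=n^{O(1)}$.

Taking $\kappa=\lceil8\sqrt k\rceil$ proves (b). For (a), first add isolated vertices until $\kappa(n)\ge8\sqrt k$. The number added is bounded by a computable function of $k$. A polynomial-time test would then put the W[1]-complete problem $k$-Clique [5] in $\mathsf{FPT}$. For $\kappa=N^c$, polynomially many isolated vertices suffice, which proves (c). ∎

## 4 List Rounding

**Theorem 4.1** (Upper bound). *Fix $\kappa>0$. Given $h,g,w,\delta$, a deterministic algorithm computes a list of $O_\kappa(\Lambda N^{\lfloor\kappa^2\rfloor})$ rational points, all within distance $\delta$ of $w$, such that every target is equivalent to a point of the list. It uses no oracle and takes time $O_\kappa(N^{\lfloor\kappa^2\rfloor}L^{C})$ for an absolute constant $C$. Querying the oracle at each point of the list solves $\mathsf{RST}(\kappa)$ for every local set $\mathcal S$.*

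We may assume that $\kappa$ and all $R_v$ are rational. To see this, choose a rational $\kappa'>\kappa$ with $\lfloor\kappa'^2\rfloor=\lfloor\kappa^2\rfloor$. Replace each leaf norm by a rational upper estimate within a factor $\kappa'/\kappa$, and recompute $R_v$, $\omega_p$ and $\mu$. The margin shrinks by at most this factor. So every old target is a target for $\kappa'$, and $\Lambda$ changes by $O_\kappa(1)$. The proofs below use the leaf values $R_v$ only as upper bounds on the gradient norms.

### 4.1 A Normal Form

Call a node $v$ *heavy* if $R_v>R/2$, and *light* otherwise. Descendants of light nodes are light, and a sum gate has at most one heavy child. A max gate $p$ has $\omega_p=R$ if it is heavy and $\omega_p=2R_p$ if it is light.

A *term* is a sum $t$ of light nodes and leaves. Let $R_t$ be the sum of the bounds of its summands.

**Lemma 4.2** (Flattening). *For each node $v$, one can compute in polynomial time a list $T(v)$ of terms with $v=\max_{t\in T(v)}t$. Its length is at most the number of leaves under $v$. For each $t\in T(v)$, we have $R_t\le R_v$, and $v-t$ is a sum of slacks of heavy max gates.*

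*Proof.* We use induction on the tree. If $v$ is light or a leaf, take the single term $v$.

If $v$ is a heavy max gate, concatenate the lists of its children. For $t\in T(c)$, we have $v-t=(v-c)+(c-t)$.

If $v$ is a heavy sum gate, let $c^*$ be its heavy child, or any child if none is heavy. Add all the other children, which are light, to each term $t\in T(c^*)$. The resulting term $t'$ satisfies $v-t'=c^*-t$.

The bounds on the length and on $R_t$ are preserved in each case. ∎

The *normal form* consists of the leaves, the light nodes, the terms, and two *top gates* $h=\max T(h)$ and $g=\max T(g)$. We set $\omega_p=R$ for the top gates. From now on, *gate* means a light max gate or a top gate, unless we refer to the original formulas.

There are at most $3N$ gate–child pairs. Order the gates so that each comes after all gates below it. Order the pairs first by gate and then by child.

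A point $y$ is *$r$-separated* if

$$p(y)-c(y)\in\{0\}\cup[\omega_pr,\infty)\quad\text{for every pair }(p,c).$$

By Lemma 4.2, every $y$ is $r$-separated for all $0<r\le\mu(y)$.

A *pattern* $A$ assigns to each gate $p$ a nonempty set $A_p$ of its children. Let $A(y)$ be the pattern of active children at $y$. Points with the same pattern are equivalent.

**Lemma 4.3** (Rounding). *For a pattern $A$ and a rational $r>0$, the set $P(A,r)$ of $r$-separated points $y$ with $A(y)=A$ is a polyhedron. A description of it can be computed in polynomial time.*

*Proof.* Replace each gate $p$ by one fixed child in $A_p$. This turns each node $v$ into an affine function $\phi_v$. Consider the system

$$\phi_c(y)=\phi_p(y)\ \ (c\in A_p),\qquad \phi_c(y)\le\phi_p(y)-\omega_pr\ \ (c\notin A_p),$$

taken over all pairs $(p,c)$. If $y$ satisfies this system, or if $y\in P(A,r)$, induction from the leaves gives $v(y)=\phi_v(y)$ for every node $v$. Hence the system describes $P(A,r)$. ∎

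### 4.2 The Algorithm

Let $k=\lfloor\kappa^2\rfloor$. Choose a rational $\eta\in(0,1/4)$ with

$$\kappa^2<(k+1)(1-\eta)^2(1-3\eta)^2, \tag{4.1}$$

and put $\kappa_1=\kappa/(1-\eta)$ and $J=\lfloor\kappa_1^2/\eta^2\rfloor$.

**Predictions.** Fix a scale $r>0$ and a point $z$. The *leader* $c_p$ of a gate $p$ is its first active child at $z$. Replacing every gate by its leader turns each node $v$ into an affine function $\ell_v$, with gradient $a_v$. We have

$$\ell_v(z)=v(z),\qquad \|a_v\|\le R_v,\qquad a_p=a_{c_p}.$$

For a child $c$ of $p$, let $\sigma_c=(p(z)-c(z))/(\omega_pr)$. The *predicted pattern* at $z$ is

$$\widehat A_p(z)=\{c:\sigma_c\le2\eta\}.$$

It contains every leader. The pair $(p,c)$ is *ambiguous* if $2\eta<\sigma_c<1-2\eta$.

**Moves.** A move takes $z$ to $z\pm\tau b$, where the step $\tau$ and the vector $b$ are chosen as follows.

- A *short move* has $\tau=\eta r$. The vector $b$ is either $a_p/R$ for a top gate $p$, or $(a_p-a_c)/(2\omega_p)$ for the first ambiguous pair $(p,c)$, if there is one.
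- A *long move* has $\tau=(1-3\eta)r$ and may use any pair $(p,c)$. The vector $b$ is $(a_p-a_c)/\omega_p$ if $p$ is a light gate, and $a_c/R$ if $p$ is a top gate.

In all cases $\|b\|\le1$. From any point there are at most $6$ short moves and at most $6N$ long moves.

Let $Z(r)$ be the set of points reachable from $w$ in at most $J$ moves, of which at most $k$ are long. A sequence of moves is specified by a word over seven symbols (six short moves and "long"), together with the choice of each long move. Hence there are at most $7^{J+1}(6N)^k$ such sequences, and

$$|Z(r)|\le7^{J+1}(6N)^k. \tag{4.2}$$

**Algorithm 1** (List rounding).

1. Put $w$ on the list, and set $\delta_{\min}=\min\{\delta,\ \kappa\mu(w)/(2\kappa+1)\}$.
2. For each integer $j\ge0$ with $\delta_j:=(1-\eta)^j\delta\ge\delta_{\min}$, set $r=\delta_j/\kappa_1$ and enumerate $Z(r)$.
3. For each such $r$ and each $z\in Z(r)$ with $P(\widehat A(z),r)\neq\emptyset$, project $w$ onto this polyhedron. Add the projection to the list if it lies within distance $\delta$ of $w$.

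### 4.3 Proof of Theorem 4.1

The main step is to show that a wrong prediction always allows progress.

**Lemma 4.4** (Progress). *Let $w^*$ be $r$-separated, and suppose $\widehat A(z)\ne A(w^*)$. Then some move from $z$, with step $\tau$, reaches a point $z'$ with*

$$\|z'-w^*\|^2\le\|z-w^*\|^2-\tau^2 .$$

*Proof.* Put $u=w^*-z$. It suffices to find a move with $|b^\top u|\ge\tau$. With the appropriate sign, the new squared distance is then at most $\|u\|^2-2\tau^2+\tau^2$.

Let $p$ be the first gate that has an ambiguous child or satisfies $\widehat A_p(z)\ne A_p(w^*)$. At every earlier gate the prediction is correct, so the leader is active at $w^*$. Consequently,

$$\ell_c(w^*)=c(w^*)\quad\text{for every child $c$ of $p$.}$$

Write $\sigma^*_c=(p(w^*)-c(w^*))/(\omega_pr)$, which lies in $\{0\}\cup[1,\infty)$. Evaluating the affine function $\ell_{c_p}-\ell_c$ at $w^*$ and at $z$ gives

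$$D_c:=\frac{(a_p-a_c)^\top u}{\omega_pr}=\sigma_c^*-\sigma^*_{c_p}-\sigma_c .$$

There are three cases.

*Case 1: $\sigma^*_{c_p}=0$ and $p$ has an ambiguous child.* By the choice of $p$, the first ambiguous pair has the form $(p,c)$. For this pair, $|D_c|=|\sigma_c^*-\sigma_c|>2\eta$. The corresponding short move has $|b^\top u|=|D_c|\,r/2>\eta r$, as required.

*Case 2: $\sigma^*_{c_p}=0$ and $p$ has no ambiguous child.* Some child $c$ lies in exactly one of $\widehat A_p(z)$ and $A_p(w^*)$. Either $\sigma_c\le2\eta$ and $\sigma_c^*\ge1$, or $\sigma_c\ge1-2\eta$ and $\sigma^*_c=0$. In both situations, $|D_c|\ge1-2\eta$.

*Case 3: $\sigma^*_{c_p}\ge1$.* Any child $c$ that is active at $w^*$ has $D_c\le-1$.

In Cases 2 and 3, we have found a child $c$ with

$$|(a_p-a_c)^\top u|\ge(1-2\eta)\,\omega_pr .$$

If $p$ is a light gate, the long move for $(p,c)$ works. If $p$ is a top gate, then $\omega_p=R$, and the triangle inequality gives

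$$|a_p^\top u|/R\ge\eta r\qquad\text{or}\qquad|a_c^\top u|/R\ge(1-3\eta)r .$$

The first alternative provides a short move, and the second a long move. ∎

**Corollary 4.5.** *If $w^*$ is $r$-separated and $\|w^*-w\|\le\kappa_1r$, then $\widehat A(z)=A(w^*)$ for some $z\in Z(r)$.*

*Proof.* Start at $w$ and apply Lemma 4.4 for as long as the prediction is wrong. The squared distance to $w^*$ starts at no more than $\kappa_1^2r^2$, and every move lowers it by at least $\eta^2r^2$. So the process stops after at most $J$ moves. Each long move lowers it by at least $(1-3\eta)^2r^2$. By (4.1), there are at most $k$ long moves. ∎

Targets can be arbitrarily close to $w$. The next lemma shows that scales below $\delta_{\min}$ are not needed.

**Lemma 4.6** (Small scales). *Every target $w^*\ne w$ is equivalent to a target at distance at least $\delta_{\min}$ from $w$.*

*Proof.* We work in the original formulas and assume $0<\|w^*-w\|<\delta_{\min}$.

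A slack of $p$ is $2R_p$-Lipschitz, and $R_p\le\omega_p$. Suppose this slack is positive at $w$. Throughout the ball of radius $\delta_{\min}$ about $w$, it is then at least

$$\omega_p\bigl(\mu(w)-2\delta_{\min}\bigr)\ge\omega_p\,\delta_{\min}/\kappa>0 . \tag{4.3}$$

So on this ball, only children that are active at $w$ can be active. Induction from the leaves gives $v(w+u)=v(w)+v'(w;u)$ for every node $v$ and all $\|u\|\le\delta_{\min}$. In particular, each slack that vanishes at $w$ is positively homogeneous in $u$ on the ball.

Let $\lambda=\delta_{\min}/\|w^*-w\|$ and $\widetilde w=w+\lambda(w^*-w)$. Passing from $w^*$ to $\widetilde w$ multiplies the slacks that vanish at $w$ by $\lambda$. All other slacks satisfy (4.3) at both points. The two points therefore have the same active children, and

$$\mu(\widetilde w)\ge\min\{\lambda\mu(w^*),\ \delta_{\min}/\kappa\}=\delta_{\min}/\kappa .$$

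The equality holds because $w^*$ is a target. Since $\|\widetilde w-w\|=\delta_{\min}\le\delta$, the point $\widetilde w$ is a target too. ∎

*Proof of Theorem 4.1.*

**Step 1: correctness.** The point $w$ is on the list. By Lemma 4.6, it suffices to treat a target $w^*$ with $\delta_{\min}\le\|w^*-w\|\le\delta$.

Choose $j$ with $\delta_{j+1}<\|w^*-w\|\le\delta_j$. Then $\delta_j\ge\delta_{\min}$, so the algorithm uses the scale

$$r=\frac{\delta_j}{\kappa_1}=\frac{\delta_{j+1}}\kappa<\frac{\|w^*-w\|}{\kappa}\le\mu(w^*).$$

Thus $w^*$ is $r$-separated and $\|w^*-w\|\le\kappa_1r$. By Corollary 4.5, some $z\in Z(r)$ has $\widehat A(z)=A(w^*)$, so $w^*\in P(\widehat A(z),r)$. The projection of $w$ onto this polyhedron is no farther from $w$ than $w^*$ is, so it enters the list. It has the same pattern as $w^*$ and is therefore equivalent to $w^*$.

**Step 2: efficiency.** The algorithm uses $O_\kappa(1+\log(\delta/\delta_{\min}))=O_\kappa(\Lambda)$ scales. Together with (4.2), this gives the bound on the list size.

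Each $a_v$ is a sum of at most $N$ leaf gradients, and each $z$ is $w$ plus at most $J$ moves. All numbers therefore have bit length $O_\kappa(L^{O(1)})$, with an absolute exponent. Lemma 4.3 and polynomial-time projection give the stated running time.

Finally, a local set that contains a target also contains a point of the list. So the answer (False) is correct whenever the oracle rejects the whole list. ∎

## 5 Application to Sums of Hinge Functions

Consider

$$f(w)=\sum_{i=1}^m\pm\max\{x_i^\top w+b_i,\ 0\},$$

with rational data and $x_i\ne0$. The unregularized ramp loss of a support vector machine has this form. Let $\Delta(y)$ be the distance from $y$ to the nearest hyperplane $\{w:x_i^\top w+b_i=0\}$ that does not contain $y$.

**Corollary 5.1.** *Fix $\kappa>0$. Using $O_\kappa(\Lambda m^{\lfloor\kappa^2\rfloor})$ oracle calls and polynomial time, one can find an $\varepsilon$-stationary point of $f$ within distance $\delta$ of $w$ whenever some $\varepsilon$-stationary $w^*$ satisfies $\|w-w^*\|\le\min\{\delta,\kappa\Delta(w^*)\}$.*

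*Proof.* Write $\max\{t,0\}=t/2+\max\{t/2,-t/2\}$. Collect the positive summands in $h$ and the negative ones in $g$. The $i$-th max gate has $\omega_p\le\|x_i\|$, and its only possible positive slack at $y$ is $|x_i^\top y+b_i|$. Hence $\mu\ge\Delta$, and Theorem 4.1 applies with $N=O(m)$. ∎

If the $x_i$ are unit vectors, then $R\ge m/2$, so $\delta_{\rm sep}\le\Delta/(6m)$. Taking $\kappa=1/2$ enlarges the radius $\delta_{\rm sep}$ of [13] by a factor of at least $3m$, with only $O(\Lambda)$ calls.

## 6 Closing Remarks

For tests that see the solution set only through the oracle, the optimal exponent at radius $12\kappa\,\delta_{\rm sep}$ is exactly $\lfloor\kappa^2\rfloor$. Three questions remain.

1. For Clarke stationarity of explicitly given functions, our lower bound on running time is conditional and fixes the exponent only up to a constant factor. The best constant is open.
2. When $\kappa^2$ is an integer, we have not shown that the factor $\Lambda$ is necessary.
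3. The factor $7^{J+1}$ in (4.2) is large and diverges as $\kappa^2$ approaches an integer from below. Reducing it would be needed to make list rounding practical near these thresholds.
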